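# Backward Oversmoothing at Shocks: when does backpropagation through a numerical scheme give the right gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for conservation laws are routinely differentiated by backpropagation, also known as the discrete adjoint method. When the solution contains shocks, the computed gradient can stay wrong as the mesh size $h$ goes to zero. Giles and Ulbrich proved that it converges if the numerical viscosity is raised to $\varepsilon=h^\alpha$ with $2/3<\alpha<1$. This leaves open how much viscosity is needed, and whether standard schemes, for which $\varepsilon$ is of order $h$, can be trusted at all.

We answer both questions for convex scalar laws in one dimension, arbitrary bounded data, and a class of monotone schemes containing theirs. For losses at the final time, the gradient converges for every loss *if and only if* $\varepsilon/h\to\infty$. If the loss is averaged over a growing number of time steps, *no added viscosity is needed*, provided each shock crosses an irrational number of cells per step. This condition is also sharp. Behind a shock, the adjoint exhibits a form of *backward oversmoothing*, a mechanism identified by Keriven in deep Graph Neural Networks.

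## 1 Introduction

Gradients through solvers of hyperbolic equations are used in optimal design, data assimilation and differentiable simulation [17]. The model problem is the conservation law
$$\partial_tu+\partial_xf(u)=0,\qquad u(0,\cdot)=u_0,\tag{1}$$
with convex flux $f$. Given a mesh size $h$ and a time step $\Delta t=\lambda_hh$, a conservative scheme computes
$$u^{n+1}_j=u^n_j-\lambda_h\big(F(u^n_j,u^n_{j+1})-F(u^n_{j-1},u^n_j)\big).\tag{2}$$
One evaluates a loss on the result and backpropagates to the initial data.

The discrete loss converges to the true one, but its gradient need not. Giles [2] observed numerically that, across a shock, the discrete adjoint can keep an error of order one under mesh refinement. Giles and Ulbrich [3] proved convergence for a Lax–Friedrichs scheme with viscosity $\varepsilon=h^\alpha$, $2/3<\alpha<1$, and piecewise smooth solutions. Their remedy spreads each shock over polynomially many cells, which degrades the forward solution. To our knowledge, the exact threshold was not known. Neither was any convergence result for unmodified backpropagation of general nonlinear losses across shocks of bounded width in cells.

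**Contribution.** We view (2) as a very deep message-passing network on a path graph. For Graph Neural Networks (GNNs), Keriven [1] showed that backpropagated errors are themselves oversmoothed, so that only an *average* of the output error reaches the first layers. He also showed that this average can be identified despite the non-linearity, because propagation is almost linear wherever the forward signal is almost constant.

We first prove that **backward oversmoothing occurs behind every shock** (Thm. 2). The gradient is then correct exactly when the resulting average is the right one. The forward signal is far from constant at a shock, so the argument of [1] does not apply directly. We work instead with the difference between the forward pass and a **translate of itself along the space-time grid**.

This gives our main result (Thm. 3). Backpropagation converges if $\varepsilon/h\to\infty$, however slowly. It also converges with standard viscosity if the loss is spread in time and the shock speeds, in cells per step, are irrational. For time-integrated losses without standing shocks, this covers all but countably many mesh ratios (Cor. 1). Conversely, when these conditions fail, there are losses whose computed gradient is **identically zero** on arbitrarily fine meshes while the true gradient is not (Prop. 2).

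**Related work.** Sensitivity calculus for (1) is due to Bressan and Marson [5], Bouchut and James [6] and Ulbrich [4]. Formula (6) below comes from this line of work. Discrete adjoints are known to converge for Lipschitz terminal data [7], or once the terminal data have been corrected near the shocks [8]. Other methods treat shock positions as separate variables [9]. Here, neither the scheme nor its backward pass is modified.

Several of our tools have precedents. Thm. 1 is classical, see [14]. The random walks of Lemma 2 are close to those of Soga [11]. Prop. 1 is a discrete relative of the Cole–Hopf transform and of the energy estimate in Evans' adjoint method [10]. The distinction between rational and irrational speeds is familiar from discrete shock profiles [12, 13], although we use no result of that theory.

**Outline.** Sec. 2 gives the setting. Sec. 3 treats forward and backward smoothing. Sec. 4 contains the main result and its converse, and Sec. 5 concludes. All proofs are in the appendix.

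## 2 Preliminaries

**Notations.** We let $h\to0$ along a sequence, and write $x_j=jh$, $t_n=n\Delta t$. A sequence $(k_j)$ is identified with the step function equal to $k_j$ on $(x_{j-1},x_j]$. Constants $C$ do not depend on $h$.

A *limit value* of an array $k^n_j$ at a point $Q=(t,x)$ is any limit of $k_j^n$ along a subsequence with $(t_n,x_j)\to Q$. We use two standard facts.

- If a bounded array has all its limit values at $Q$ in an open set, then it takes values in that set on a fixed neighborhood of $Q$, for small $h$.
- (Fatou) Let finite measures $m_h$ converge weakly to $m$ on a compact set. If uniformly bounded functions $k_h$ have their limit values at $x$ in $[k_*(x),k^*(x)]$, then the limit points of $\int k_h\,dm_h$ lie in $[\int k_*dm,\int k^*dm]$.

**Assumption 1 (Data).** The flux is $C^2$ on $\mathbb R$, with $f''\ge\kappa>0$. The discrete data $u^0$ converge weak-$*$ in $L^\infty$ to $u_0$. They take values in a fixed compact subset of the interior of a compact interval $I$.

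**Characteristics and shocks.** We recall classical facts [15, §3.3–3.4], [16, Ch. 11]. Let $W_0(x)=\int_0^xu_0$, and let $f^*$ be the Legendre transform of $f$. The entropy solution is $u=\partial_xW$, where
$$W(t,x)=\min_y\Big\{W_0(y)+tf^*\Big(\frac{x-y}t\Big)\Big\}.\tag{3}$$
For each minimizer $y$, the segment from $(0,y)$ to $(t,x)$ is a *characteristic*. It carries the value $(f')^{-1}((x-y)/t)$. The extreme minimizers $y_-\le y_+$ carry the one-sided limits $u_-=u(t,x-)\ge u_+=u(t,x+)$.

At an interior point of a characteristic the minimizer is unique, so characteristics do not cross. Formula (3) can be restarted from any time $s<t$. Its minimizers are then the positions of the characteristics at time $s$.

We call $(t,x)$ *simple* if it has one minimizer, a *shock* if it has exactly two, and a *collision* otherwise. Collisions are countable (Lemma 1). At a shock we write $[g]=g(u_+)-g(u_-)$. The speed of the shock is $\sigma=[f]/[u]$, and its *funnel* is the interval $(y_-,y_+)$.

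**Scheme: forward.** We consider the following monotone schemes.

**Assumption 2 (Scheme).** The numerical flux is $F(a,b)=f^+(a)+f^-(b)$. The functions $f^\pm\in C^2(I)$ are convex, may depend on $h$, and satisfy $f^++f^-=f$ and $\pm(f^\pm)'\ge0$. Set $A=\max_I|(f^+)'|+\max_I|(f^-)'|$. There is $c_0>0$ such that
$$c_0\le\lambda_hA\le1-c_0,\qquad c_0A\max_I(f^\pm)''\le\min_I|(f^\pm)'|.$$
Moreover, $hA\to0$ and $\lambda_h\to\lambda\ge0$.

Since $A\ge\kappa|I|$, the ratio $\lambda_h$ is bounded. The numerical viscosity is of order $hA$. Thus **$\lambda>0$ is the standard regime**, and $\lambda=0$ means that the viscosity is much larger than $h$.

**Example 1 (Lax–Friedrichs, Rusanov).** Take $f^\pm(u)=f(u)/2\pm\varepsilon u/h$, where $\varepsilon\to0$ and $\inf_h\varepsilon/h>\frac12\max_I|f'|$, with a time step as above. Then $\lambda=0$ if and only if $\varepsilon/h\to\infty$. The choice $\varepsilon=h^\alpha$ is the scheme of [3].

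**Example 2 (Upwind).** If $f'>0$ on $I$, take $f^+=f$ and $f^-=0$. In this case the scheme coincides with those of Godunov and Engquist–Osher.

We also use discrete primitives, with $W^0_0=0$ and
$$W^n_j-W^n_{j-1}=hu^n_j,\qquad W^{n+1}_j=W^n_j-\Delta t\,F(u_j^n,u_{j+1}^n).$$
Let $a_j=\lambda_h(f^+)'(u_j^n)$ and $b_j=-\lambda_h(f^-)'(u_j^n)$. The Jacobian of $W^n\mapsto W^{n+1}$ is
$$(P_nz)_j=z_j+a_j(z_{j-1}-z_j)+b_{j+1}(z_{j+1}-z_j).$$
As in [1], it is a **non-symmetric stochastic matrix**. By monotonicity, $u_j^{n+1}$ lies in the convex hull of $u^n_{j-1},u^n_j,u^n_{j+1}$.

**Loss function.** Let $G(t,x,u)$ be $C^2$ and vanish for $x$ outside a compact set. Let $(\omega_n)$ be probability weights such that the measures $\sum_n\omega_n\delta_{t_n}$ are supported in a fixed compact subset of $(0,\infty)$ and converge weakly to $\omega$. The discrete and true losses are
$$\mathcal L_h=\sum_n\omega_n\sum_jhG(t_n,x_j,u_j^n),\qquad \mathcal L(u_0)=\iint G(t,x,u(t,x))\,dx\,d\omega(t).$$
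The weights are **terminal** if $\omega_N=1$ for a single $N$, with $t_N\to T$. They are **spread** if $\sum_n|\omega_{n+1}-\omega_n|\to0$. Uniform weights on the last $K_h$ steps are spread as soon as $K_h\to\infty$. So are the weights $\omega_n=\omega([t_n,t_{n+1}))$ when $\omega$ has a density.

**Scheme: backward.** The **backward signal** $B^n_j=h^{-1}\partial\mathcal L_h/\partial u^n_j$ satisfies
$$B^n_j=(1-a_j-b_j)B^{n+1}_j+a_jB^{n+1}_{j+1}+b_jB^{n+1}_{j-1}+\omega_ne^n_j,\qquad e^n_j=\partial_uG(t_n,x_j,u^n_j).\tag{4}$$
The computed gradient is $B^0$. Writing $(\nabla k)_j=k_{j+1}-k_j$, we get
$$\nabla B^n=P_n^\top\nabla B^{n+1}+\omega_n\nabla e^n.\tag{5}$$

We now define its expected limit. Let $X_t(y)$ be the point $x$ such that $y\in[y_-(t,x),y_+(t,x)]$. It is unique for all but countably many $y$. Set
$$B^\star(y)=\int\bar e(t,X_t(y))\,d\omega(t),\qquad \bar e(t,x)=\int_0^1\partial_uG\big(t,x,u_-+s(u_+-u_-)\big)\,ds.\tag{6}$$
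At a shock, $\bar e=[G]/[u]$ is the *uniform* average of the output error between the two states.

## 3 Smoothing: forward and backward

Assumptions 1 and 2 are in force from now on.

### 3.1 Forward smoothing

The first result is classical. We prove it in App. A.1 because our numerical flux depends on $h$.

**Theorem 1.** We have $u^n_{j+1}-u^n_j\le 4h/(c_0\kappa t_n)$. The discrete primitives converge locally uniformly to $W$. For $t>0$, the limit values of $u^n_j$ at $(t,x)$ lie in $[u_+,u_-]$.

Consequently, for $t_n$ bounded away from zero and $x_j$ in an interval of length $2\rho$,
$$\sum_j(\nabla u^n)_j^+\le C(\rho+h),\qquad\sum_j|(\nabla u^n)_j|\le|I|+C(\rho+h).\tag{7}$$

The next result is our version of the principle that an almost constant signal propagates almost linearly. Let $\mu_h=\lambda_h/c_0^3$ and $\mu=\lambda/c_0^3$.

**Proposition 1.** Let $W,\tilde W$ be two discrete solutions with slopes in $I$. Let $z=(\tilde W-W)/h$, and let $P_n$ be the Jacobians along $W$.

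1. We have $z^{n+1}\le P_nz^n$.
2. Suppose that $|z-c|\le\delta$ at $(n+1,j)$, $(n,j)$ and $(n,j\pm1)$, where $c$ is a constant and $2\mu_h\delta\le1$. Then $\hat z=z-\mu_h(z-c)^2$ satisfies $\hat z^{n+1}_j\ge(P_n\hat z^n)_j$.

If the hypothesis of item 2 holds everywhere, then $0\le P_{n-1}\cdots P_0z^0-z^n\le\mu_h\delta^2$. The linearization error **does not grow with depth**, and no spectral gap is required.

### 3.2 Backward oversmoothing

**Theorem 2.** Let $\omega=\delta_T$, and let $(T,x_0)$ be a shock. On every compact subinterval of its funnel, the total variation of $B^0$ tends to zero.

The true gradient is also constant on the funnel. By (4), the discrete constant is a weighted average of the output errors $e_j^n$. It remains to decide whether these weights reproduce the uniform average in (6).

## 4 Backward oversmoothing and spurious gradients

We now state the main result.

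**Theorem 3 (Convergence of backpropagation).** Suppose that $\omega$ gives no mass to collision times. Then, for every continuous and compactly supported $\varphi$,
$$\frac d{d\theta}\mathcal L(u_0+\theta\varphi)\Big|_{\theta=0}=\int B^\star\varphi .$$
Moreover, **$B^0\to B^\star$ in $L^1_{\rm loc}$** in each of the following cases:

1. $\lambda=0$;
2. the weights are spread and, for $\omega$-almost every $t$, every shock at time $t$ has $\lambda\sigma\notin\mathbb Q$.

The hypothesis on collisions is automatic if $\omega$ has a density. For $\omega=\delta_T$, it excludes countably many $T$.

**Sketch of proof.** Fix $\varphi\ge0$, let $\Phi(x)=\int_{-\infty}^x\varphi$, and define $V^0_j=\Phi(x_j)$ and $V^{n+1}=P_nV^n$. The chain rule gives
$$\int B^0\varphi=\sum_n\omega_nD_h(n),\qquad D_h(n)=\sum_je^n_j\,(V^n_j-V^n_{j-1}).\tag{8}$$
The increments of $V^n$ are the averaging weights we seek. Since (2) is monotone and conservative, they are nonnegative and sum to $\int\varphi$.

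The scheme commutes with grid translations. For integers $p$ and $q\ge0$, we can therefore apply Prop. 1 to
$$z^n_j=(W^{n+q}_{j+p}-W^n_j)/h.\tag{9}$$
Where $u$ is almost constant, $z$ is close to $\zeta(u)=pu-q\lambda f(u)$. Its jump across a shock is $[\zeta]=(p-q\lambda\sigma)[u]$. If $\lambda\sigma$ is irrational, this jump can be made nonzero and arbitrarily small. The core of the proof is the following theorem.

**Theorem 4.** Let $Q$ be a shock, and let $m=\Phi(y_+)-\Phi(y_-)$.

1. The limit values of $z$ at $Q$ lie between $\zeta(u_-)$ and $\zeta(u_+)$.
2. Suppose that $[\zeta]\ne0$ and $2\mu|[\zeta]|<1$. Let $\alpha=m/[\zeta]$ and $\beta=\Phi(y_-)-\alpha\zeta(u_-)$. The limit values of $|V-\alpha z-\beta|$ at $Q$ are at most $\mu m|[\zeta]|$.

Inside the shock layer, the weights are thus nearly proportional to the increments of $z$, which are $u^{n+q}_{j+p}-u^n_j$. The derivative of the loss becomes a finite difference between two translates of the same solution. This difference telescopes in space if $q=0$, and after averaging in time otherwise.

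**Corollary 1 (Standard schemes are generically correct).** Let $\omega$ have a density and let the weights be spread. Suppose that, for $\omega$-almost every $t$, no shock has speed zero. Then $B^0\to B^\star$ in $L^1_{\rm loc}$ whenever $\lambda$ avoids a countable set that depends only on $f$, $u_0$ and $\omega$.

**Spurious stationary points.** Both conditions in Thm. 3 are sharp, for every solution that has a shock at the final time.

**Proposition 2.** Let $\lambda>0$, let $T$ not be a collision time, and let $(T,x_0)$ be a shock of speed $\sigma$.

1. For terminal weights, there is a smooth $G$ such that $B^0\equiv0$ for infinitely many $h$, while $B^\star>0$ on the funnel.
2. If $\lambda\sigma\in\mathbb Q$, the same holds for uniform weights on the last $K_h$ steps, for some $K_h\to\infty$ with $K_h\Delta t\to0$.

At such a time $T$, we obtain the following classification.

| Losses | $B^0\to B^\star$ for all of them if and only if |
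|---|---|
| Terminal | $\lambda=0$ (in Example 1, $\varepsilon/h\to\infty$) |
| Spread, with $\omega=\delta_T$ | $\lambda=0$, or $\lambda\sigma\notin\mathbb Q$ for every shock at time $T$ |

**Standing shocks.** The exception in Cor. 1 cannot be removed, whatever the averaging.

**Proposition 3.** Fix a scheme independent of $h$, with $\pm(f^\pm)'>0$. Let $u_0$ be a single jump at the origin from $u_-$ to $u_+<u_-$, with $f(u_-)=f(u_+)$. There are discrete data converging to $u_0$ and a smooth $G$ such that, for all weights, $B^0\equiv0$ and $B^\star>0$ near the origin.

## 5 Conclusion

Behind a shock, backpropagation retains one average of the output error. This average is correct when the grid can translate the shock by a small nonzero fraction of its width. Wide shocks allow this through translations in space. Sharp shocks allow it through translations in space and time, provided their speed is irrational and the loss is spread over many steps.

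**Outlooks.** Our results give no rate. In the second case of Thm. 3, we expect any rate to depend on Diophantine properties of $\lambda\sigma$. Assumption 2 excludes limiters, as well as the Godunov and Engquist–Osher fluxes at sonic points. We do not treat non-convex fluxes, systems or higher dimensions.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**One-sided bound.** Let $d=\nabla u^n$. By (2),
$$(\nabla u^{n+1})_j=d_j-\lambda_h\big[f^+(u_{j+1})-2f^+(u_j)+f^+(u_{j-1})\big]-\lambda_h\big[f^-(u_{j+2})-2f^-(u_{j+1})+f^-(u_j)\big].$$
Expand $f^+$ at $u_j$ and $f^-$ at $u_{j+1}$. All four Taylor remainders are nonnegative. The two on the segment between $u_j$ and $u_{j+1}$ add up to
$$\int\big(|u_{j+1}-s|\,(f^+)''(s)+|s-u_j|\,(f^-)''(s)\big)\,ds\ge\kappa d_j^2/4 .$$
Hence $(\nabla u^{n+1})_j\le(P_nd)_j-\gamma d_j^2$, where $\gamma=c_0\kappa\lambda_h/4$.

The diagonal of $P_n$ is at least $c_0$, and $2\gamma|I|\le c_0/2$. The right side is therefore nondecreasing in each entry of $d$ on $[-|I|,|I|]$. So $M_n=\sup_j(\nabla u^n)_j^+$ satisfies $M_{n+1}\le M_n-\gamma M_n^2$. This gives $M_n\le1/(\gamma n)$, as claimed.

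**Convergence.** For a smooth compactly supported $\chi$, summation by parts gives
$$\sum_jh\chi(x_j)\frac{W_j^{n+1}-W^n_j}{\Delta t}=-\sum_jh\chi(x_j)f(u_j^n)+O_\chi(hA).\tag{10}$$
The $W^n$ are uniformly Lipschitz in space. Taking for $\chi$ a mollifier of width $r$, we get $|W^n_j-W^k_j|\le Cr+(C+o(1))|t_n-t_k|$. Every subsequence thus has a further subsequence converging locally uniformly to a Lipschitz function $\bar W$, with $\bar W(0,\cdot)=W_0$.

By the one-sided bound, $\bar W(t,\cdot)$ is semiconcave with constant $C/t$. The same bound shows that any limit value $v$ of $u^n_j$ at $(t,x)$ satisfies, for all $r>0$,
$$\frac{\bar W(t,x+r)-\bar W(t,x)}r-\frac{Cr}t\le v\le\frac{\bar W(t,x)-\bar W(t,x-r)}r+\frac{Cr}t.$$
So $v$ lies between the one-sided derivatives of $\bar W(t,\cdot)$. In particular, $u^n_j\to\partial_x\bar W$ almost everywhere, and (10) yields $\partial_t\bar W+f(\partial_x\bar W)=0$ almost everywhere.

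A Lipschitz solution with this semiconcavity bound is unique and is given by (3) [15, §3.3.3]. Hence $\bar W=W$. ∎

This proof applies from any starting time, and to any locally uniformly convergent initial primitives with slopes in $I$.

### A.2 Proof of Proposition 1

Let $w_j=z_j^n-z^n_{j-1}=\tilde u^n_j-u^n_j$ and $\Gamma=a_jw_j^2+b_{j+1}w_{j+1}^2$. Taylor's formula gives $z_j^{n+1}=(P_nz^n)_j-r$. By convexity and Assumption 2,
$$0\le r\le\frac{\lambda_h}2\Big(w_j^2\max(f^+)''+w_{j+1}^2\max(f^-)''\Big)\le\frac\Gamma{2c_0A}.$$
This proves item 1.

For item 2 we may take $c=0$. We drop the indices $n,j$. By Cauchy–Schwarz, $(Pz-z)^2\le(a_j+b_{j+1})\Gamma$. Therefore
$$P(z^2)-(Pz)^2=\Gamma-(Pz-z)^2\ge c_0\Gamma\ge2c_0^2Ar\ge2r/\mu_h.$$
Since $|z^{n+1}_j|\le\delta$ and $|Pz|\le\delta$,
$$(z_j^{n+1})^2\le(Pz)^2+2\delta r\le P(z^2)-r/\mu_h.$$
It follows that $\hat z_j^{n+1}\ge Pz-r-\mu_hP(z^2)+r=P\hat z$. ∎

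### A.3 Proof of Theorem 2

Let $J$ be the subinterval, and let $\xi$ be the walk of Lemma 2. By (5),
$$\sum_{x_i\in J}|(\nabla B^0)_i|\le\sum_n\omega_n\sum_j|(\nabla e^n)_j|\;\mathbb P(h\xi_0\in J\mid\xi_n=j).$$
By (7), the sums $\sum_j|(\nabla e^n)_j|$ are bounded. They involve only $x_j$ in a fixed compact set.

Characteristics do not cross, so no point $(T,x)$ has a minimizer in the funnel. By Lemma 2 and compactness, the probabilities tend to zero uniformly in these $j$, as $h\to0$ and $t_n\to T$. Since the weights concentrate at $T$, the result follows. ∎

### A.4 Proof of Theorem 4

Let $R=|p|+q+1$. The quantity $z^n_j$ is a signed sum of $|p|$ values of $u$ and $q$ values of $\lambda_hF$. All values of $u$ involved lie in the convex hull of $\{u_i^n:|i-j|\le R\}$. Since $\lambda_hF$ is $1$-Lipschitz in each argument,
$$|z_j^n-\zeta(u^n_j)|\le C_R\operatorname*{osc}_{|i-j|\le R}u_i^n+o(1)\tag{11}$$
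uniformly in $n,j$. So $z$ is bounded. By Thm. 1, it tends to $\zeta(u)$ at simple points. By Lemma 2, $V$ tends to $\Phi(y)$ at a simple point with minimizer $y$.

Write $Q=(t,x)$. Take $(t_n,x_j)\to Q$ and $t_k\to s\in(0,t)$. At time $s$, the two characteristics of $Q$ pass through simple points. There, $z$ tends to $\zeta(u_\pm)$ and $V$ tends to $\Phi(y_\pm)$. By Lemma 2, the walk started from $(n,j)$ concentrates on these two points at level $k$.

**Item 1.** Prop. 1 gives $z^n_j\le\mathbb Ez^k_{\xi_k}$, so $\limsup z_j^n\le\max\zeta(u_\pm)$. For the lower bound, exchange the two solutions in Prop. 1. The corresponding walk is the one started from $(n+q,j+p)$, translated back, and it concentrates on the same two points.

**Item 2.** Let $\delta=|[\zeta]|$ and $c=(\zeta(u_-)+\zeta(u_+))/2$. By item 1, $|z-c|\le\delta$ on a fixed neighborhood of $Q$, for small $h$. Also $2\mu_h\delta\le1$ for small $h$.

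Choose $s$ close to $t$. By Lemma 2, with probability tending to one, the walk and its neighboring sites stay in that neighborhood down to level $k$. As long as they do, Prop. 1 shows that $\hat z$ is a supermartingale along the walk. Since $\hat z$ is bounded, optional stopping gives
$$\mathbb Ez^k_{\xi_k}\ge z^n_j\ge\hat z^n_j\ge\mathbb Ez^k_{\xi_k}-\mu_h\delta^2-o(1).$$
On the other hand, $\Phi(y_\pm)=\alpha\zeta(u_\pm)+\beta$, so
$$V^n_j-\alpha\,\mathbb Ez^k_{\xi_k}-\beta=\mathbb E\big[V^k_{\xi_k}-\alpha z^k_{\xi_k}-\beta\big]\to0.$$
Hence $\limsup|V^n_j-\alpha z^n_j-\beta|\le|\alpha|\mu\delta^2=\mu m|[\zeta]|$. ∎

### A.5 Proof of Theorem 3

Fix a continuous, compactly supported $\varphi\ge0$. Let $\nu_t$ be the image of $\varphi(y)\,dy$ under $X_t$, and let $D(t)=\int\bar e(t,\cdot)\,d\nu_t$. Then $\int B^\star\varphi=\int D\,d\omega$.

The distribution function of $\nu_t$ is $\Phi(y_+(t,\cdot))$. Since $V$ converges to it at simple points,
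$$\sum_j(V^n_j-V^n_{j-1})\,\delta_{x_j}\rightharpoonup\nu_t\qquad\text{as }t_n\to t>0.\tag{12}$$
For $K\ge1$, define
$$E_K(t)=\limsup_{h\to0,\ t_n\to t}\Big|\frac1K\sum_{k=0}^{K-1}D_h(n+k)-D(t)\Big|.$$

**Claim.** *Let $t>0$ not be a collision time. If $\lambda=0$, then $E_1(t)=0$. If $\lambda\sigma\notin\mathbb Q$ for every shock at time $t$, then $E_K(t)\to0$ as $K\to\infty$.*

Steps 1 to 4 prove the claim.

**Step 1: reduction to one shock.** Fix $\eta_0>0$, and a compact interval with simple endpoints that contains the spatial support of $G$. It contains finitely many shocks with $|[u]|>\eta_0$. Surround each by a window of radius $\rho$ with simple endpoints. Below, $o(1)$ denotes a term that vanishes when $h\to0$ and $t_n\to t$, and then $\rho\to0$, all other parameters being fixed.

Outside the windows, Thm. 1 shows that the limit values of $e^n_j$ are within $C\eta_0$ of $\bar e$. By (12) and Fatou, the contributions of this region to $D_h(n)$ and to $D(t)$ differ by at most $C\eta_0+o(1)$. Since $\eta_0$ is arbitrary, it suffices to treat one window, around a shock $(t,x_0)$.

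Let $\Lambda$ be its set of indices, and let $g=G(t,x_0,\cdot)$. The window contributes $m[g]/[u]+o(1)$ to $D(t)$. It contributes $S(n)+o(1)$ to $D_h(n)$, where
$$S(n)=\sum_{j\in\Lambda}g'(u^n_j)\,(V^n_j-V^n_{j-1}).$$
If $g$ is affine, the two agree up to $o(1)$ by (12). Subtracting an affine function, we may assume that $g(u_\pm)=0$. We must then show that the averages of $S$ vanish.

**Step 2: from a derivative to a finite difference.** Take $(p,q)$ as in Thm. 4, item 2. Set
$$w_j=u^{n+q}_{j+p}-u_j^n=z_j^n-z^n_{j-1},\qquad\gamma_j=\int_0^1g'(u_j^n+sw_j)\,ds.$$
Replacing $g'(u_j^n)$ by $\gamma_j$ in $S(n)$ costs at most $C\max_\Lambda|w_j|$.

By (7), $\gamma$ has bounded variation on $\Lambda$, with a bound independent of $p,q$ for small $h$. We sum by parts and apply Thm. 4. This shows that replacing $V_j^n-V_{j-1}^n$ by $\alpha w_j$ costs at most $C\mu|[\zeta]|+o(1)$.

Finally, $\gamma_jw_j=g(u^{n+q}_{j+p})-g(u^n_j)$. Shifting the index by $p$ creates $2|p|$ boundary terms, which are $o(1)$ because $g(u_\pm)=0$. With $H(n)=\sum_{j\in\Lambda}g(u^n_j)$, we obtain
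$$\big|S(n)-\alpha\big(H(n+q)-H(n)\big)\big|\le C\max_\Lambda|w_j|+C\mu|[\zeta]|+o(1),\tag{13}$$
where $C$ does not depend on $p,q$.

**Step 3: the case $\lambda=0$.** Take $(p,q)=(1,0)$. Then $[\zeta]=[u]\neq0$ and $\mu=0$. By Lemma 3, $\max|w_j|\to0$. So (13) gives $S(n)=o(1)$.

**Step 4: the irrational case.** Here $\lambda>0$. Given a small $\delta>0$, Dirichlet's approximation theorem provides $p$ and $q\ge1$ with $0<|[\zeta]|\le\delta$. By Thm. 4, item 1, $\max_\Lambda|w_j|\le\delta+o(1)$. The right side of (13) is thus at most $C\delta+o(1)$.

Fix a small $\eta>0$. Let $\chi$ be a cutoff supported in $[u_++\eta,u_--\eta]$, equal to one on $[u_++2\eta,u_--2\eta]$, with $|\chi'|\le C/\eta$. Write $g_1=\chi g$ and $g_2=g-g_1$, and split $H=H_1+H_2$ accordingly.

By Lemma 4, $|H_1|\le CN_\eta$ for small $h$ and $\rho$. By telescoping, the average of $H_1(n+k+q)-H_1(n+k)$ over $0\le k<K$ is at most $CqN_\eta/K$ in absolute value.

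For $H_2$, let $\Theta$ be a primitive of $|g_2'|$. Since $g(u_\pm)=0$, the Lipschitz constant of $\Theta$ is bounded independently of $\eta$. The function $\Theta$ is nondecreasing, and $u^{n+1}_j$ lies in the convex hull of its three predecessors. Therefore
$$|g_2(u^{n+1}_j)-g_2(u^n_j)|\le|\Theta(u^n_{j+1})-\Theta(u^n_j)|+|\Theta(u^n_j)-\Theta(u^n_{j-1})|.$$
In the window, $u_j^n$ lies within $o(1)$ of $[u_+,u_-]$, on which $\Theta$ has oscillation at most $C\eta$. By (7), the positive increments of $\Theta(u^n)$ in the window sum to $o(1)$. Its total variation there is thus at most $C\eta+o(1)$. Hence $|H_2(n+1)-H_2(n)|\le C\eta+o(1)$.

Altogether,
$$\Big|\frac1K\sum_{k=0}^{K-1}S(n+k)\Big|\le C\delta+C|\alpha|q\Big(\frac{N_\eta}K+\eta\Big)+o(1).$$
Letting $K\to\infty$, then $\eta\to0$, then $\delta\to0$ proves the claim.

**Step 5: integration in time.** The quantities $D_h(n)$ are uniformly bounded. For spread weights and fixed $K$, replacing $D_h(n)$ in (8) by its average over $K$ steps changes the sum by a vanishing amount. For $K=1$, no hypothesis on the weights is needed. Fatou then gives
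$$\limsup_{h\to0}\Big|\int(B^0-B^\star)\varphi\Big|\le\int E_K\,d\omega.$$
In case 1, take $K=1$. In case 2, let $K\to\infty$ and use dominated convergence. By linearity, $\int B^0\varphi\to\int B^\star\varphi$ for $\varphi$ of any sign.

By (4), (5) and (7), $B^0$ is bounded in $L^\infty$ and in total variation. Helly's theorem then upgrades the convergence to $L^1_{\rm loc}$.

**Step 6: $B^\star$ is the true gradient.** Use Example 1 with $\varepsilon=\sqrt h$, so that $\lambda=0$. Let $\mathcal L_h(\theta)$ be the discrete loss for the cell averages of $u_0+\theta\varphi$. By Thm. 1, $\mathcal L_h(\theta)\to\mathcal L(u_0+\theta\varphi)$ for each small $\theta$.

Given nonzero $\theta_i\to0$, choose $h_i\to0$ so that this error is at most $\theta_i^2$, both at $\theta=0$ and at $\theta=\theta_i$. By the mean value theorem,
$$\frac{\mathcal L(u_0+\theta_i\varphi)-\mathcal L(u_0)}{\theta_i}=\mathcal L_{h_i}'(\theta_i')+O(|\theta_i|),\qquad|\theta_i'|\le|\theta_i|.$$
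The cell averages of $u_0+\theta_i'\varphi$ satisfy Assumption 1 with limit $u_0$. By Step 5, the right side tends to $\int B^\star\varphi$. ∎

### A.6 Proof of Corollary 1

By Lemma 1, collision times are $\omega$-null. For rational $y$, let $\sigma_y(t)$ be the speed of the shock at time $t$ whose funnel contains $y$, when there is one. Every shock arises in this way.

Let $\Sigma$ be the set of $s$ such that $\omega(\{t:\sigma_y(t)=s\})>0$ for some rational $y$. This set is countable, and $0\notin\Sigma$ by hypothesis. Suppose that $\lambda>0$ is not of the form $r/s$ with $r\in\mathbb Q$ and $s\in\Sigma$. Then each set $\{t:\lambda\sigma_y(t)\in\mathbb Q\}$ is a countable union of null sets, and Thm. 3 applies. ∎

### A.7 Proof of Proposition 2

Let $\eta=|[u]|/4$ and $M=[u_++\eta,u_--\eta]$. Take a window $|x-x_0|\le\rho$ as in Lemma 4. Shrink it so that $u(T,\cdot)$ is within $\eta/2$ of $u_-$ on its left half and of $u_+$ on its right half.

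It suffices to find an open interval $J\subset M$ with the following property: for infinitely many $h$, no value $u^n_j$ with $\omega_n>0$ and $x_j$ in the window lies in $J$. Indeed, take $G=\chi(x)g(u)$, where $\chi$ is supported in the window with $\chi(x_0)=1$, and $g'$ is a nonzero nonnegative bump in $J$. For those $h$, all sources in (4) vanish, so $B^0\equiv0$. Yet $B^\star=[g]/[u]>0$ on the funnel.

**Item 1.** By Lemma 4, at most $N_\eta$ values of $u^N$ in the window lie in $M$. Among $N_\eta+1$ disjoint open subintervals of $M$, one is therefore missed for infinitely many $h$.

**Item 2.** Write $\lambda\sigma=p/q$ with $q\ge1$, so that $[\zeta]=0$. By Thm. 4, item 1, $z$ has a single limit value at the shock. Hence $u^{n+q}_{j+p}-u_j^n$ tends to zero there.

During the last $q$ steps, at most $qN_\eta$ values in the window lie in $M$. Along a subsequence, they accumulate on a finite set. Choose $J$ whose closure lies in the interior of $M$ and avoids this set.

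Fix $K$. Suppose that, for arbitrarily small $h$ in the subsequence, some $u_j^n$ in the window with $N-K<n\le N$ lies in $J$. By Thm. 1 and the choice of window, $x_j\to x_0$. At most $K$ translations $(n,j)\mapsto(n+q,j+p)$ lead to one of the last $q$ steps, and they change the value by a vanishing amount. This contradicts the choice of $J$.

So, for each fixed $K$, the interval $J$ is eventually missed during the last $K$ steps. A diagonal choice gives $K_h\to\infty$ with $K_h\Delta t\to0$. ∎

### A.8 Proof of Proposition 3

Let $f_0=f(u_\pm)$ and $a\in(u_+,u_-)$. Strict convexity gives $F(a,a)<f_0$. Strict monotonicity gives $F(a,u_+)>f_0$ and $F(u_-,a)>f_0$. So there are $b\in(u_+,a)$ and $b'\in(a,u_-)$ with $F(a,b)=F(b',a)=f_0$.

Iterating in both directions gives a strictly decreasing sequence $(U_j)_{j\in\mathbb Z}$ with $F(U_j,U_{j+1})=f_0$. Its limits at $\pm\infty$ solve $f=f_0$, so they equal $u_\pm$. The data $u^0_j=U_j$ are stationary for (2), and converge to $u_0$ as $h\to0$. Conclude as in App. A.7, with $x_0=0$ and $J=(U_1,U_0)$. ∎

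## Appendix B. Technical Lemmas

**Lemma 1.** There are at most countably many collisions.

*Proof.* To a collision with minimizers $y_1<y_2<y_3$, assign rationals $r\in(y_1,y_2)$ and $r'\in(y_2,y_3)$. Suppose that $Q$ and $Q'$ receive the same pair, with $Q$ not later than $Q'$.

The middle characteristic of $Q'$ starts in $(r,r')$, strictly between the two outer characteristics of $Q$. It cannot meet them at an interior point, so it passes through $Q$. Since $Q$ is not simple, it must be the endpoint. Hence $Q=Q'$. ∎

**Lemma 2.** Let $\xi$ be the Markov chain that starts from $\xi_n=j$ and moves from level $k+1$ to level $k$ with transition matrix $P_k$. Let $(t_n,x_j)\to(t,x)$ with $t>0$.

1. With probability tending to one, $|h\xi_k-x_j|\le C(t_n-t_k)+o(1)$ for all $0\le k\le n$.
2. Let $t_k\to s\in[0,t)$, and let $Y_s$ be the set of positions at time $s$ of the characteristics of $(t,x)$. Then $\operatorname{dist}(h\xi_k,Y_s)\to0$ in probability.

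*Proof.* From site $i$, the mean displacement is $-\Delta t\,\big((f^+)'(u_i)+(f^-)'(u_{i+1})\big)$. This is $O(\Delta t)$, because $(f^+)'+(f^-)'=f'$ and $0\le(f^-)''\le f''$. The variance of one step is at most $h^2\lambda_hA=hA\,\Delta t$. Since $hA\to0$, Doob's inequality gives item 1.

For item 2, let $\psi$ be Lipschitz with values in $[-1,0]$. Take it equal to zero on a neighborhood of $Y_s$, and to $-1$ outside a slightly larger one. For small $\theta>0$, the data $W^k_i+\theta\psi(x_i)$ have slopes in $I$. Let $\tilde W$ be the solution started from them at level $k$. By Prop. 1,
$$\tilde W^n_j-W^n_j\le\theta\,\mathbb E\psi(h\xi_k)\le0.$$
By Thm. 1, the left side tends to $\min(\Psi+\theta\psi)-\min\Psi$, where
$$\Psi(y)=W(s,y)+(t-s)f^*\Big(\frac{x-y}{t-s}\Big).$$
The function $\Psi$ is continuous and coercive, and its set of minimizers is $Y_s$. On the support of $\psi$, it therefore exceeds its minimum by a positive amount. So the limit is zero for small $\theta$, and $\mathbb E\psi(h\xi_k)\to0$. ∎

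**Lemma 3.** If $\lambda=0$, then $\sup_j|u^n_{j+1}-u^n_j|\to0$, uniformly for $t_n$ bounded away from zero.

*Proof.* Let $a=\lambda_h\max_I(f^+)'$. The oscillations of $(f^\pm)'$ on $I$ are bounded, and so is their sum $f'$. Hence $\pm\lambda_h(f^\pm)'=a+O(\lambda_h)$ on $I$, and $2a\in[c_0/2,1-c_0/2]$ for small $h$.

Thus $u^{n+1}=\Pi u^n+O(\lambda_h)$ in sup norm, where $\Pi$ is the lazy symmetric walk that jumps to each neighbor with probability $a$. The standard bound $\|\Pi^k(0,\cdot)-\Pi^k(1,\cdot)\|_1\le Ck^{-1/2}$ holds uniformly for these $a$. For $n\ge k$, it gives
$$|u^n_{j+1}-u_j^n|\le Ck^{-1/2}+Ck\lambda_h.$$
Let $h\to0$, then $k\to\infty$. ∎

**Lemma 4.** Let $\lambda>0$, let $(t,x_0)$ be a shock, and let $\eta>0$. There are $\rho>0$ and $N_\eta<\infty$ such that, for small $h$ and $|t_n-t|\le\rho$, at most $N_\eta$ indices with $|x_j-x_0|\le\rho$ satisfy $u^n_j\in[u_++\eta,u_--\eta]$.

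*Proof.* The function $\sigma v-f(v)$ takes the same value at $v=u_\pm$. On $[u_++\eta,u_--\eta]$, it exceeds this value by at least $\kappa\eta^2/2$. Choose $q$ with $q\lambda\kappa\eta^2/2\ge|I|+3$, and then $p$ with $|p-q\lambda\sigma|\le1$. On the same interval,
$$\zeta(v)=(p-q\lambda\sigma)v+q\lambda(\sigma v-f(v))\ge\max\zeta(u_\pm)+3.$$
By Thm. 4, item 1, $z\le\max\zeta(u_\pm)+1$ on a fixed neighborhood of the shock, for small $h$.

By (11), each index $j$ counted in the lemma therefore satisfies $\operatorname{osc}_{|i-j|\le R}u^n_i\ge1/C_R$. Each increment of $u^n$ enters at most $2R$ of these oscillations. The variation bound (7) then limits the number of such indices independently of $h$. ∎
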